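# How Much Waiting Can Reduce the Age of Incorrect Information of a Symmetric Source under Generic Transmission Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter reports a positively correlated, symmetric $N$-state Markov source over a non-preemptive channel with random delay, and the receiver holds the last delivered update. For $N=2$, Chen and Ephremides calculated the Age of Incorrect Information (AoII) of threshold policies and proved that threshold $1$ is optimal under a condition on the system parameters. We determine how far threshold $1$ can be improved when no such condition is imposed. For i.i.d. delays with finite mean, we bound the AoII of every causal policy from below in terms of the AoII of threshold $1$. Slow sources with two-valued delays approach every point of the bound. The worst-case ratio of threshold $1$ to the optimum is therefore an explicit constant, which is about $1.28$ for $N=2$ and $\sqrt{N/8}+O(1)$ in general. The bound also holds for stationary ergodic delays of finite mean that are known in advance, provided nothing is sent while the estimate is correct. Finally, for $N=2$ and i.i.d. delays, the worst-case ratio of threshold $0$ to the optimum is asymptotic to $1/p$ as the transition probability $p$ tends to zero.

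## I. Introduction

A remote monitor is useful only while its picture of the monitored process is current. The Age of Information (AoI) [1] measures how old the newest received sample is, whether or not that sample is still accurate. The Age of Incorrect Information (AoII) [2] instead measures how long the receiver's estimate has been wrong.

Chen and Ephremides [3] study AoII for a two-state symmetric source and a channel with random delay. They calculate the expected AoII of the threshold policy $\tau$, which transmits whenever the channel is idle and the AoII is at least $\tau$. They obtain closed forms for $\tau=0$ and $\tau=1$, find numerically that $\tau=0$ is not optimal, and ask for the optimal policy. In [4], [5], they prove that $\tau=1$ is optimal under a condition that has to be checked for the given system. These results do not say how much either threshold can lose.

Related work treats timeouts [6], preemption [7], phase-type delays with transmission costs [8], and hybrid ARQ [9]. For AoI, Yates [10] and Sun et al. [11] discovered that leaving the channel idle can help, and [11] shows that the benefit can be large when delays are highly variable. Our example combines this idea with the fact that limiting transmissions leads to larger AoII thresholds [2]. Our lower bound uses two standard tools of average-cost control, a Poisson equation and a verification inequality [12]. To our knowledge, no earlier work finds the worst-case benefit of waiting for AoII.

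We make four contributions. 1) For a symmetric $N$-state source and any i.i.d. delay with finite mean, we prove a lower bound on the AoII of all causal non-preemptive policies. 2) We show that the bound is sharp. For two states, no such policy improves on threshold $1$ by $22\%$, while improvements above $21.8\%$ occur. In particular, the condition in [4], [5] cannot be removed. 3) We extend the bound to correlated delays known in advance, for policies that transmit only when the estimate is wrong, and show that this restriction is needed. 4) For two states and i.i.d. delays, we find the asymptotic worst-case loss of threshold $0$.

Section II sets up the model. Section III states the results, and Section IV evaluates them. The longer proofs are in the appendices.

## II. System Overview

### A. System Model

Time is slotted. The source $X_k$ is a Markov chain on $N\ge2$ states that moves to each of the other states with probability $p$, where $0<p<1/N$. We write

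$$
q=1-p,\qquad a=(N-1)p,\qquad \lambda=1-Np,\qquad c=\frac{N-1}{N}.
$$

The $i$-th transmission has a *mark* $(T_i,D_i)$, consisting of an integer duration $T_i\ge1$ and a delivery indicator $D_i\in\{0,1\}$. The marks are independent of the source. If the transmission starts in slot $S$, it carries $X_S$, occupies slots $S,\dots,S+T_i-1$, and cannot be interrupted. If $D_i=1$, the receiver's estimate becomes $\hat X_{S+T_i}=X_S$. The estimate changes at no other time, and instantaneous feedback reveals it to the transmitter. Initially the channel is idle and $\hat X_0=X_0$.

A transmission is *informative* if $X_S\neq\hat X_S$, and *redundant* otherwise. Policies may be randomized and may depend on the whole past, but not on future source values. We consider two settings.

- **Assumption A.** The marks are i.i.d. with mean duration $ET<\infty$. The transmitter learns nothing about a mark before starting that transmission. Redundant transmissions are allowed.
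- **Assumption B.** The marks are stationary and ergodic with $ET<\infty$. The transmitter may know all of them in advance. Only informative transmissions are allowed.

Both channels of [3] satisfy Assumption A. In the first, $T_i\le t_{max}$ and $D_i=1$. In the second, an update that times out has mark $(t_{max},0)$.

### B. Age of Incorrect Information

The AoII is defined by $\Delta_0=0$ and

$$
\Delta_{k+1}=(\Delta_k+1)\,\mathbf 1\{X_{k+1}\ne\hat X_{k+1}\}.
$$

The expected AoII of a policy $\phi$ is

$$
\bar\Delta_\phi=\liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\mathbb E\Delta_k .
$$

Let $\bar\Delta^*$ be its infimum over the policies allowed by the assumption in force. Let $\bar\Delta_\tau$ be its value for threshold $\tau$, where $\tau=\infty$ means never transmitting. The *saving* of $\phi$ is

$$
\sigma_\phi=1-\bar\Delta_\phi/\bar\Delta_\infty .
$$

### C. System Dynamics

Let $\mathcal F_k$ be generated by all the marks, all of the policy's private randomness, and $X_0,\dots,X_k$. Then $\hat X_{k+1}$ is $\mathcal F_k$-measurable, and

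$$
\Pr(\Delta_{k+1}=\Delta_k+1\mid\mathcal F_k)=q-\lambda\,\mathbf 1\{X_k=\hat X_{k+1}\}. \tag{1}
$$

With the remaining probability, $\Delta_{k+1}=0$. Note that $q-\lambda=a$.

By (1), $\Pr(\Delta_k\ge j)\le q^j$. Hence, under every policy, and also conditionally on the marks,

$$
\mathbb E\Delta_k\le 1/p,\qquad \mathbb E\max_{k\le K}\Delta_k=O(\log K). \tag{2}
$$

## III. AoII Analysis

### A. Gain of a Transmission

We first express the saving of a policy as a sum over deliveries. Let $H(0)=0$ and $H(x)=x-1+\frac1{Np}$ for $x\ge1$. Define the *gain* in slot $k$ by

$$
G_k=\lambda H(\Delta_k+1)\left(\mathbf 1\{X_k=\hat X_{k+1}\}-\mathbf 1\{X_k=\hat X_k\}\right).
$$

It vanishes except in the last slot of a delivered informative transmission.

**Lemma 1.** *Under every policy,*

$$
\mathbb E[H(\Delta_{k+1})\mid\mathcal F_k]=H(\Delta_k)+c-p\Delta_k-G_k. \tag{3}
$$

*Consequently, $\bar\Delta_\infty=c/p$ and*

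$$
c\,\sigma_\phi=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb EG_k. \tag{4}
$$

*Proof.* By (1), the left side of (3) equals $(q-\lambda\mathbf 1\{\Delta_k=0\})H(\Delta_k+1)-G_k$. Now use $aH(1)=c$ and, for $x\ge1$, $qH(x+1)=H(x)+c-px$. Summing (3) over $k<K$ and using (2) gives the other claims. ∎

Since $|G_k|\le\Delta_k+1/p$, (2) also lets us apply the renewal–reward theorem to the gains whenever the system regenerates in cycles of finite mean length.

**Lemma 2.** *Let a transmission with mark $(t,d)$ start in slot $S$ with $\Delta_S=x\ge1$. Put $\Gamma=G_{S+t-1}$ and $y=\max\{1,\Delta_{S+t}\}$. Then*

$$
y=y^\circ+(x-1)\mathbf 1_R,
$$

*where $y^\circ\ge1$ and the conditional law of $(y^\circ,\mathbf 1_R)$ given $\mathcal F_S$ depends only on the mark. Given $\mathcal F_S$, we have*

$$
\mathbb E\Gamma=\gamma+\alpha(x-1),\quad \mathbb Ey^\circ=1+b,\quad \Pr(R)=r,\quad \Pr(\Delta_{S+t}=0)=\beta,
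$$

*where $\gamma,\alpha,b,r,\beta$ are nonnegative functions of the mark with the following properties.*

1. *$\alpha+r=q^t$.*
2. *$b\le1/p$, $\gamma\le2/p$, and $p\le\beta\le1-a$.*
3. *$\alpha\le Np\,\gamma$.*

*Proof.* We compare the transmission with one that starts at AoII $1$ on the same source path. See Appendix A. ∎

Property 3 is the source of the lower bound. Here $\gamma$ is the gain of transmitting at AoII $1$, and $\alpha$ is the extra gain from each further unit of AoII. No delay can make their ratio $\alpha/\gamma$ exceed $Np$.

### B. Lower Bound on the Expected AoII

For $0\le v<1$, define

$$
\Lambda(v)=\ln\frac1{1-v}-v,\qquad \Psi_N(v)=1-\frac{1-v}{1+N\Lambda(v)},
$$

and put $\Psi_N(1)=1$. The function $\Psi_N$ is a continuous increasing bijection of $[0,1]$. The next lemma limits how much AoII the transmitter can accumulate by waiting.

**Lemma 3.** *For each $w\in[0,1)$, there is a function $\chi$ on the nonnegative integers with the following properties.*

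1. *$\chi(1)=0$, and $0\le\chi(x+1)-\chi(x)\le1$ for $x\ge1$.*
2. *$x-1\le\chi(x)+\Lambda(w)/p$ for $x\ge1$.*
3. *$\mathbb E[\chi(\Delta_{k+1})\mid\mathcal F_k]\le\chi(\Delta_k)+c(1-w)$ whenever $\hat X_{k+1}=\hat X_k$.*

*Proof.* Appendix B constructs $\chi$ from its increments. ∎

**Theorem 1.** *Let $N\ge2$ and $0<p<1/N$. Under Assumption A or Assumption B,*

$$
\frac{\bar\Delta^*}{\bar\Delta_\infty}\ \ge\ \Psi_N^{-1}\!\left(\frac{\bar\Delta_1}{\bar\Delta_\infty}\right). \tag{5}
$$

*Proof.* Lemmas 2 and 3 bound the total gain of a policy by one term for its transmissions and another for its waiting time. See Appendix C. ∎

Thus the closed form for $\bar\Delta_1$ in [3] gives an explicit lower bound for every causal policy in that model.

**Corollary 1.** *Under the hypotheses of Theorem 1, $\bar\Delta_1\le\rho_N\bar\Delta^*$, where*

$$
\rho_N=\max_{0<v\le1}\frac{\Psi_N(v)}{v}.
$$

*Moreover, $1.2796<\rho_2<1.28$ and*

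$$
\tfrac12+\sqrt{N/8}\ \le\ \rho_N\ \le\ 1+\sqrt{N/8}.
$$

*Proof.* By (1), $\bar\Delta^*\ge a>0$, so the first claim follows from (5). Appendix D proves the estimates. ∎

### C. Tightness of the Lower Bound

**Definition 1 (Outage channel).** Fix $m>0$ and an integer $t_{max}>\max\{m,1\}$. The marks are i.i.d. With probability $1-m/t_{max}$, an update is delivered in one slot. Otherwise, it occupies the channel for $t_{max}$ slots. The long updates are either all delivered or all discarded.

The two versions belong to the two channel models of [3], and everything below holds for both.

**Lemma 4.** *Fix $N$, $p$, $m$ and $1\le\tau<\infty$. On the outage channel,*

$$
\lim_{t_{max}\to\infty}\sigma_\tau=\frac{\lambda\left(1+Np\tau+\dfrac{Npa}{1-a}\right)}{a(1+m)+(1-a)\left(Nq^{1-\tau}-N+1\right)}. \tag{6}
$$

*Proof.* In the limit, outages add $m$ slots to the mean time per transmission and leave the mean gain unchanged. See Appendix E. ∎

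The risk of an outage therefore acts as a price on each transmission, even though the model has no transmission cost.

**Theorem 2.** *Fix $N\ge2$ and $v\in(0,1)$. There is a sequence of sources with $p\to0$, and of outage channels, along which*

$$
\bar\Delta^*/\bar\Delta_\infty\to v,\qquad \bar\Delta_1/\bar\Delta_\infty\to\Psi_N(v)
$$

*under either assumption. Hence the supremum of $\bar\Delta_1/\bar\Delta^*$ over $p$ and over all channels satisfying that assumption equals $\rho_N$.*

*Proof.* Put $u=1-v$, and define $\mu>0$ by $1+\mu=(1+N\Lambda(v))/u$. Choose $m=\mu/a$ and $\tau=\lceil p^{-1}\ln(1/u)\rceil$. Let $t_{max}\to\infty$ and then $p\to0$. By (6),

$$
\sigma_1\to\frac1{1+\mu}=1-\Psi_N(v),\qquad
\sigma_\tau\to\frac{1+N\ln(1/u)}{1+\mu+Nv/u}=u.
$$

Both limits hold along a diagonal sequence. The second gives $\limsup\bar\Delta^*/\bar\Delta_\infty\le v$. The first, with Theorem 1, gives $\liminf\bar\Delta^*/\bar\Delta_\infty\ge v$. ∎

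### D. Redundant Transmissions

The poor performance of threshold $0$ is attributed in [3] to redundant updates that block the channel. We now find how large this loss can be.

**Theorem 3.** *Let $N=2$ and $0<p<1/2$. Under Assumption A,*

$$
\frac{1}{p\,(1+\sqrt p)\,(1+2\sqrt p/q)}\ \le\ \sup\frac{\bar\Delta_0}{\bar\Delta^*}\ \le\ \frac{1+p}{p(1-p)},
$$

*where the supremum is over the distribution of the marks. In particular, the supremum is $(1+o(1))/p$ as $p\to0$. Outage channels suffice for the lower bound.*

*Proof.* We show that $\bar\Delta_0\le(1+1/p)\bar\Delta_1$ and apply Theorem 1. The lower bound uses $m=\sqrt p$. See Appendix F. ∎

With correlated delays, a redundant update can instead be useful, because it can use up a long delay while the estimate is correct. This is why Assumption B excludes such updates.

**Theorem 4.** *Let $N=2$. Suppose all updates are delivered, and successive durations alternate between $1$ and a fixed $t\ge2$, with a uniformly random phase known to the transmitter. There is a policy $\phi$, using redundant transmissions, such that*

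$$
\liminf_{p\to0}\ \bar\Delta_1/\bar\Delta_\phi\ \ge\ t^2/4 .
$$

*Proof.* The policy transmits whenever the channel is idle and either the estimate is wrong or the next duration is $t$. See Appendix G. ∎

## IV. Numerical Results

The values below are rounded evaluations of the formulas in Section III. The worst-case ratio of threshold $1$ to the optimum is as follows.

| $N$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $\rho_N$ | 1.280 | 1.376 | 1.461 | 1.844 | 4.223 |

The next table evaluates the limit (6) for $N=2$ and $m=1.5/p$.

| $p$ | $\tau$ | $\bar\Delta_1$ | $\bar\Delta_\tau$ | Lower bound from (5) | $\bar\Delta_1/\bar\Delta_\tau$ |
|---|---|---|---|---|---|
| 0.1 | 6 | 3.044 | 2.629 | 2.379 | 1.158 |
| 0.01 | 64 | 30.00 | 23.71 | 23.45 | 1.266 |
| 0.001 | 640 | 300.0 | 234.7 | 234.4 | 1.278 |

Although Theorem 2 lets $p$ tend to zero, the listed threshold is already within $1.2\%$ of the lower bound at $p=0.01$.

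## V. Conclusion

In the two-state model of [3], threshold $1$ is always within a factor $\rho_2<1.28$ of the optimum, and no smaller factor is valid. Threshold $0$ can lose a factor of about $1/p$. For symmetric sources with more states, the worst-case benefit of waiting grows as $\sqrt{N/8}$. In all three cases, rare long outages are asymptotically the worst delay distribution.

These results concern the linear AoII, a non-preemptive channel, and a receiver that holds the last delivered update. We have not determined the corresponding limits for nonlinear penalties, asymmetric sources, or other estimators.

## Appendix A: Proof of Lemma 2

All probabilities are conditional on $\mathcal F_S$. For $0\le j\le t$, let $\Delta^\circ_j$ be the AoII that the same source path would produce in slot $S+j$ if $\Delta_S$ were $1$. Let $R_j$ be the event that the estimate is wrong in all of the slots $S,\dots,S+j$. Then

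$$
\Delta_{S+j}=\Delta^\circ_j+(x-1)\mathbf 1_{R_j}.
$$

Take $R=R_t$ and $y^\circ=\max\{1,\Delta_t^\circ\}$. By the symmetry of the source, their joint law depends only on the mark, and so does $\beta=\Pr(\Delta_t^\circ=0)$.

Equation (1) gives $p\le\beta\le1-a$ and $\mathbb E\Delta^\circ_{j+1}\le q(\mathbb E\Delta^\circ_j+1)$. By induction, $\mathbb E\Delta_j^\circ\le1/p$, so $b\le1/p$.

If $d=0$, then $\Gamma=0$ and $r=q^t$, and the lemma holds with $\gamma=\alpha=0$.

Suppose $d=1$. Define the events $E_1=\{X_{S+t-1}=X_S\}$ and $E_0=\{X_{S+t-1}=\hat X_S\}$. Since $\Delta_{S+t-1}=0$ on $E_0$,

$$
\Gamma=\lambda\Delta_{S+t-1}\mathbf 1_{E_1}+\frac{\lambda}{Np}\left(\mathbf 1_{E_1}-\mathbf 1_{E_0}\right).
$$

The transition matrix of the source gives $\Pr(E_1)-\Pr(E_0)=\lambda^{t-1}$. With $\nu=\Pr(R_{t-1}\cap E_1)$, we obtain

$$
\alpha=\lambda\nu,\qquad \gamma=\lambda\left(\frac{\lambda^{t-1}}{Np}+\mathbb E\big[\Delta^\circ_{t-1}\mathbf 1_{E_1}\big]\right)\le\frac2p .
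$$

Since $\Pr(R_{t-1})=q^{t-1}$, (1) gives $r=q^t-\lambda\nu$, which is property 1.

Finally, $\Delta^\circ_{t-1}=t$ on $R_{t-1}$. Using $\nu\le1$ and $\lambda^{t-1}\ge1-(t-1)Np$, we get

$$
Np\,\gamma\ \ge\ \lambda\nu\left(\lambda^{t-1}+Npt\right)\ \ge\ \lambda\nu=\alpha. \qquad\blacksquare
$$

## Appendix B: Proof of Lemma 3

Put $u=1-w$ and define

$$
\chi(0)=-\frac{u}{Np},\qquad \chi(1)=0,\qquad \chi(x+1)-\chi(x)=\delta_x:=\min\{1,uq^{-x}\}\quad(x\ge1).
$$

Property 1 is immediate. Since $q^{-j}\ge e^{pj}$, for $x\ge1$ we have

$$
x-1-\chi(x)\le\sum_{j\ge1}(1-ue^{pj})^+\le\frac1p\int_0^\infty(1-ue^{s})^+\,ds=\frac{\Lambda(w)}p .
$$

This is property 2.

For property 3, suppose the estimate does not change. At AoII $0$, the expected increment of $\chi$ is $au/(Np)=cu$. At AoII $x\ge1$, it is $z_x-u/N$, where $z_x=q\delta_x-p\chi(x)$. We have $z_1\le u$ and

$$
z_{x+1}-z_x=q\delta_{x+1}-\delta_x\le0 .
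$$

The expected increment is therefore at most $u-u/N=cu$. ∎

## Appendix C: Proof of Theorem 1

**Step 1: Reduction to Assumption B.** Let $\phi$ be a policy under Assumption A. Whenever $\phi$ would start a redundant transmission, draw a private mark from the same distribution, stay idle for its duration, and give $\phi$ the simulated feedback. A redundant update never changes the estimate, and each new mark is independent of the past. So the law of $(X_k,\hat X_k)_{k\ge0}$ is unchanged. The modified policy is allowed under Assumption B, which we assume from now on.

**Step 2: Notation.** Let $S_i$ be the start of the $i$-th transmission. Let $O_1$ be the first slot with positive AoII, and let $O_{i+1}$ be the first such slot at or after $S_i+T_i$. Thus $O_i\le S_i$ is the first opportunity to start transmission $i$. If that transmission never starts, $S_i$ and all later times are infinite.

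Write $x_i=\Delta_{S_i}$ and $y_i=\Delta_{O_i}$. Then $y_1=1$, and $y_{i+1}$ is the variable $y$ of Lemma 2 for transmission $i$. Give the other quantities of that lemma the index $i$. We have

$$
\mathbb E[O_{i+1}-S_i\mid\mathcal F_{S_i}]=\ell_i:=T_i+\beta_i/a .
$$

Define

$$
\eta_i=\alpha_i+r_i\alpha_{i+1}+r_ir_{i+1}\alpha_{i+2}+\cdots,\qquad g_i=\gamma_i+b_i\eta_{i+1}.
$$

Since $\alpha_j\le1-r_j$, the series is bounded by a telescoping sum, and

$$
0\le\eta_i\le1,\qquad \eta_i=\alpha_i+r_i\eta_{i+1}.
$$

The sequence $(g_i,\ell_i)$ depends only on the marks. It is stationary, ergodic and integrable. Denote its mean by $(\bar g,\bar\ell)$. By the ergodic theorem, for almost every mark sequence,

$$
\max_{j\le K}\Big|\sum_{i\le j}(g_i-\bar g)\Big|,\qquad \max_{j\le K}\Big|\sum_{i\le j}(\ell_i-\bar\ell)\Big|,\qquad \max_{i\le K}T_i \tag{7}
$$

are all $o(K)$. Fix such a sequence. In Steps 3–5, all expectations are conditional on it.

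**Step 3: Accounting for time and gain.** Let $n\le K$ be the number of transmissions started before slot $K$. The time spent waiting before slot $K$ is

$$
W=\sum_i\,(S_i\wedge K-O_i\wedge K),
$$

where $\wedge$ denotes the minimum. On every path,

$$
O_1+W+\sum_{i\le n}(O_{i+1}-S_i)=\max\{K,O_{n+1}\}.
$$

The first $n$ transmissions have ended by slot $K+\max_{i\le K}T_i$. With the channel idle, a correct estimate becomes wrong after a mean time $1/a$. Hence the right side has mean $K+o(K)$, and $\mathbb EO_1=1/a$. Since $\{i\le n\}\in\mathcal F_{S_i}$, (7) gives

$$
K=\bar\ell\,\mathbb En+\mathbb EW+o(K). \tag{8}
$$

At most one transmission satisfies $S_i<K<S_i+T_i$, and this event belongs to $\mathcal F_{S_i}$. Its conditional mean gain lies in $[0,\,2/p+x_i]$. By (2),

$$
\sum_{k<K}\mathbb EG_k=\mathbb E\sum_{i\le n}\Gamma_i+O(\log K). \tag{9}
$$

**Step 4: Threshold 1.** Here $S_i=O_i$, $x_i=y_i$ and $W=0$. Lemma 2 gives

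$$
\mathbb E[\Gamma_i+\eta_{i+1}(y_{i+1}-1)\mid\mathcal F_{S_i}]=g_i+\eta_i(y_i-1).
$$

Sum over $i\le n$. The terms containing $\eta$ telescope. The remaining one has mean $o(K)$, because

$$
y_{n+1}\le\max_{k\le K}\Delta_k+\max_{i\le K}T_i .
$$

So $\mathbb E\sum_{i\le n}\Gamma_i=\bar g\,\mathbb En+o(K)$. By (8) and (9),

$$
\frac1K\sum_{k<K}\mathbb EG_k\to\bar g/\bar\ell . \tag{10}
$$

**Step 5: An arbitrary policy.** Fix $w\in[0,1)$ and take $\chi$ from Lemma 3. By property 1 of that lemma,

$$
\chi(y_{i+1})\le y_i^\circ-1+\chi(x_i)\mathbf 1_{R_i}.
$$

Combining this with property 2 of Lemma 3, and then property 3 of Lemma 2, gives

$$
\begin{aligned}
\mathbb E[\Gamma_i+\eta_{i+1}\chi(y_{i+1})\mid\mathcal F_{S_i}]
&\le\gamma_i+\alpha_i\Big(\chi(x_i)+\frac{\Lambda(w)}p\Big)+\eta_{i+1}\big(b_i+r_i\chi(x_i)\big)\\
&\le\big(1+N\Lambda(w)\big)g_i+\eta_i\chi(x_i).
\end{aligned}
$$

Sum over $i\le n$. Since $\chi(y_1)=0$ and $\chi(y_{n+1})\ge0$,

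$$
\mathbb E\sum_{i\le n}\Gamma_i\le\big(1+N\Lambda(w)\big)\bar g\,\mathbb En+\mathbb E\sum_{i\le n}\eta_i\big(\chi(x_i)-\chi(y_i)\big)+o(K). \tag{11}
$$

The estimate is constant from $O_i$ to $S_i$. Apply property 3 of Lemma 3 and optional stopping at the bounded times $O_i\wedge K$ and $S_i\wedge K$. Since $\eta_i$ is a fixed number in $[0,1]$,

$$
\eta_i\,\mathbb E\big[\chi(\Delta_{S_i\wedge K})-\chi(\Delta_{O_i\wedge K})\big]\le c(1-w)\,\mathbb E[S_i\wedge K-O_i\wedge K].
$$

Sum this over $i$. On the left, the terms with $i\le n$ form the last sum in (11). The term $i=n+1$ has mean $O(\log K)$ by (2), and later terms vanish. The last sum in (11) therefore has mean at most $c(1-w)\mathbb EW+O(\log K)$. With (8) and (9), this gives

$$
\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb EG_k\le\max\Big\{\big(1+N\Lambda(w)\big)\frac{\bar g}{\bar\ell},\ c(1-w)\Big\}. \tag{12}
$$

**Step 6: Conclusion.** By (2), the conditional averages in (10) and (12) are bounded uniformly in $K$ and in the marks. We may therefore remove the conditioning by bounded convergence and Fatou's lemma. By (4), $c\sigma_1=\bar g/\bar\ell\ge0$, and every policy satisfies

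$$
\sigma_\phi\le\max\big\{(1+N\Lambda(w))\,\sigma_1,\ 1-w\big\}.
$$

Let $v=\bar\Delta^*/\bar\Delta_\infty$, so that $\sup_\phi\sigma_\phi=1-v$. If $v=1$, (5) is immediate. Otherwise, every $w\in(v,1)$ gives $1-v\le(1+N\Lambda(w))\sigma_1$. Letting $w\downarrow v$ yields $1-\sigma_1\le\Psi_N(v)$, which is (5). ∎

## Appendix D: Proof of Corollary 1

The power series of $\Lambda$ gives

$$
\frac{v^2}2\le\Lambda(v)\le\frac{v^2}{2(1-v)}. \tag{13}
$$

Also,

$$
\frac{\Psi_N(v)}v=1+\frac{1-v}{v}\cdot\frac{N\Lambda(v)}{1+N\Lambda(v)} .
$$

This tends to $1$ at both ends of $(0,1)$, so the maximum exists. The inequality $1+N\Lambda\ge2\sqrt{N\Lambda}$ and (13) bound it by $1+\sqrt{N/8}$. For $N\ge3$, the choice $v=\sqrt{2/N}$ has $N\Lambda(v)\ge1$ and gives at least $\frac12+\sqrt{N/8}$. For $N=2$, this lower bound equals $1$ and is trivial.

For $N=2$, the choice $v=0.473$ gives $\rho_2>1.2796$. The inequality $\Psi_2(v)<1.28\,v$ is equivalent to $F(v)<0.28$, where

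$$
F(v)=(1-1.28\,v)\frac{2\Lambda(v)}v=v+\sum_{j\ge2}\Big(\frac2{j+1}-\frac{2.56}j\Big)v^j .
$$

All coefficients after the first are negative, so $F$ is concave on $(0,1)$. We have $F(0.473)<0.2796$ and $|F'(0.473)|<0.0005$. The tangent at this point therefore stays below $0.28$ on $(0,1)$. ∎

## Appendix E: Proof of Lemma 4

Let $J_x$ be the mean time for the AoII to go from $0$ to $x$ without transmissions. Then $J_1=1/a$ and $J_{x+1}=J_x+1+pJ_{x+1}$, so

$$
aJ_\tau=Nq^{1-\tau}-N+1 .
$$

From any AoII below $\tau$, the mean time to reach $\tau$ is at most $J_\tau$.

Put $\varepsilon=m/t_{max}$. The AoII values at successive transmission starts form a Markov chain. In each step it moves to $\tau$ with probability at least $p$, and the system then regenerates, up to a relabeling of the source states. By (4) and the renewal–reward theorem, $c\sigma_\tau$ is the stationary mean gain per transmission divided by the mean time between starts.

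Consider a transmission that starts at AoII $x$.

- If it is short, its gain is $\lambda(x+\frac1{Np})$. The next starting AoII is $x+1$ with probability $a$, and $\tau$ otherwise. The mean time to the next start is $1+(1-a)J_\tau$.
- If it is long, Lemma 2 shows that its mean gain lies in $[0,\,x+2/p]$. The next starting AoII is $\max\{\tau,y\}$, whose mean is at most $qx+\tau+1+1/p$. The mean time to the next start lies in $[t_{max},\,t_{max}+J_\tau]$.

Since $a<q<1$, the stationary mean $\bar x$ of the chain is bounded uniformly in $t_{max}$. It follows that $\bar x=a(\bar x+1)+(1-a)\tau+O(\varepsilon)$, so

$$
\bar x=\tau+\frac a{1-a}+O(\varepsilon).
$$

Therefore

$$
c\sigma_\tau=\frac{\lambda\left(\tau+\frac a{1-a}+\frac1{Np}\right)+O(\varepsilon)}{1+m+(1-a)J_\tau+O(\varepsilon)} .
$$

Let $\varepsilon\to0$ and use $Npc=a$ to obtain (6). ∎

## Appendix F: Proof of Theorem 3

**Upper bound.** Here $a=p$ and $\lambda=1-2p$. Define

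$$
\theta=\frac1{ET}\,\mathbb E\sum_{j=0}^{T-1}\lambda^j\in(0,1].
$$

A redundant transmission ends with a wrong estimate with probability $\mathbb E[1-\lambda^T]/2=p\,\theta\,ET$.

Under thresholds $0$ and $1$, the system regenerates whenever an informative transmission ends with a correct estimate. Each cycle has two phases.

The first phase lasts until an informative transmission starts, and it has no gain. Its mean length is $1/p$ under threshold $1$. By Wald's identity, its mean length is $1/(p\theta)$ under threshold $0$.

The second phase is a run of consecutive informative transmissions. It starts at AoII $1$ under threshold $1$, and at AoII at least $1$ under threshold $0$. Couple the two runs by using the same marks and source flips. They then have the same length, and each starting AoII is at least as large under threshold $0$. By Lemma 2, the expected gain of the run is nonnegative and is at least as large under threshold $0$.

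The renewal–reward theorem now gives $\sigma_0\ge\theta\sigma_1\ge0$. Hence $\bar\Delta_0\le\bar\Delta_\infty$ and

$$
1-\sigma_0\le(1-\sigma_1)+(1-\theta). \tag{14}
$$

Next, consider an informative transmission of duration $t$ that starts in slot $S$. For $1\le j<t$,

$$
\mathbb E\Delta_{S+j}=q\,\mathbb E\Delta_{S+j-1}+\frac{1+\lambda^j}2 .
$$

Since $\Delta_S\ge1$, induction gives

$$
2p\,\mathbb E\Delta_{S+j}\ge1-\lambda^{j+1}\ge1-\lambda^j,\qquad 0\le j<t.
$$

Under threshold $1$, the mean time per transmission is at most $ET+q/p\le ET/p$. Thus

$$
1-\sigma_1=2p\bar\Delta_1\ge\frac{p}{ET}\,\mathbb E\sum_{j=0}^{T-1}(1-\lambda^j)=p(1-\theta).
$$

With (14), this proves $\bar\Delta_0\le(1+1/p)\bar\Delta_1$.

Let $v=\bar\Delta^*/\bar\Delta_\infty$. If $v\ge p$, then $\bar\Delta_0/\bar\Delta^*\le1/v\le1/p$. If $v<p$, Theorem 1 and (13) give

$$
\frac{\bar\Delta_1}{\bar\Delta^*}\le\frac{v+2\Lambda(v)}v\le\frac1{1-v}\le\frac1{1-p}.
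$$

The upper bound follows in both cases.

**Lower bound.** Use the outage channel, and let $t_{max}\to\infty$ with $p$ and $m$ fixed. By (6),

$$
1-\sigma_1\to\frac{pm+2p^2/q}{1+pm}.
$$

Under threshold $0$, the channel is always busy, and the fraction of slots spent in long transmissions tends to $m/(1+m)$. Sum (3) over the first $t_{max}-1$ slots of such a transmission, where $G_k=0$. Since $H(x)-x$ is bounded and $\mathbb E[\Delta_{S+j}\mid\mathcal F_S]\le\Delta_S+1/p$, the expected total AoII in these slots is at least $t_{max}\bar\Delta_\infty-O(1)$. Hence $\liminf(1-\sigma_0)\ge m/(1+m)$.

Since $\bar\Delta^*\le\bar\Delta_1$,

$$
\sup\frac{\bar\Delta_0}{\bar\Delta^*}\ge\frac{m}{(1+m)(pm+2p^2/q)}.
$$

Take $m=\sqrt p$. ∎

## Appendix G: Proof of Theorem 4

Under threshold $1$, two successive transmissions and their idle periods take a mean time of at most $t+1+2/p$. With probability at least $q^t$, the source does not move during the long one, and the total AoII during it is then at least $t^2/2$. Hence

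$$
\bar\Delta_1\ge\frac{q^t\,t^2/2}{t+1+2/p}=(1-o(1))\,\frac{pt^2}4 .
$$

Under $\phi$, start a cycle with an idle channel, a correct estimate, and next duration $1$. The policy waits a mean time $1/p$ for an error. It then sends pairs of one short and one long update until a pair ends with a correct estimate, which completes the cycle.

With probability at least $1-(t+1)p$, the source does not move during a given pair, and that pair ends the cycle. If this happens for the first pair, the total AoII of the cycle is $1$. A cycle with $j$ pairs has total AoII at most $j^2(t+1)^2$. For fixed $t$, the expected total AoII per cycle is therefore $1+O(p)$, and $\bar\Delta_\phi\le(1+O(p))\,p$. Dividing the two estimates proves the theorem. ∎
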